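# On the Proof of the Superconvex Stochastic Dominance Theorem

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For finitely many return distributions with finite support, Bawa, Bodurtha, Rao, and Suri [2] showed that convex third-order stochastic dominance holds whenever a certain linear program has value at least $1+\varepsilon$. As in their setting, no competitor has an outcome below the lowest outcome of the alternative being tested. We prove their theorem after rescaling each lower partial moment into a distribution function. One comparison then covers the whole range of returns, and one constraint of the program is never used. The comparison itself is theirs, so the simplification is a limited one.

The same proof justifies a grid of at most $\max\{1,\lceil \ln(1/p)/\ln(1+\varepsilon)\rceil\}$ points, where $p$ is the probability of the tested alternative's lowest outcome. We also show that no threshold below $1+\varepsilon$ is valid for all the grids allowed in [2].

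---

DISCARDING AN ALTERNATIVE by convex stochastic dominance involves two steps:

(i) finding a mixture of its competitors whose lower partial moment is no larger at any target return and whose mean is no smaller, and

(ii) concluding that each investor in the relevant class prefers some competitor.

For third-order dominance, the second step goes back to Whitmore [10] and Bawa [1] for pairs of distributions, and to Fishburn [4, 5] for mixtures. The first step involves infinitely many inequalities. Bawa, Bodurtha, Rao, and Suri [2], hereafter BBRS, replaced them by a finite linear program and a safety margin $\varepsilon$. The theorem in their Section I.C.2 states that this margin suffices.

Later work has developed other tests. Post and Kopa [8] refine the BBRS condition for portfolio choice. Fang and Post [3] characterize optimality up to the fourth degree by finite systems of convex inequalities. Lakshmanan, Pichler, and Kopa [6] use test points that depend on both distributions being compared. The simplest proof of the BBRS theorem known to us is still the original one.

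That proof compares a target with its two neighbors on the grid, using monotonicity obtained from a piecewise quadratic formula. The comparison does not reach the interval between the two lowest outcomes, because the lower partial moment vanishes at its left end. BBRS include an extra constraint for this interval. The short second argument that it requires is not written out.

In this work, we divide each lower partial moment by the squared distance from the target to the lowest outcome. The result is visibly monotone, and for the tested alternative it is positive at the left end. The piecewise formula, the extra constraint, and the second argument are then unnecessary. Up to taking reciprocals, the rescaled function is the transform of Williamson [11], whose probabilistic meaning is developed by McNeil and Nešlehová [7]. We have not seen it used for this problem.

We have not eliminated or shortened the central chain of inequalities, equation (18) of BBRS. Measured by that chain alone, our proof is no simpler than theirs. The gain is that the chain now proves the entire theorem, and does so under a weaker condition on the grid.

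Section I proves the theorem and its meaning for investors, without using any earlier dominance result. Section II gives the smaller grid, and Section III shows that the margin is sharp. Section IV concludes.

## I. The Dominance Theorem for Discrete Distributions

### A. Notation and Preliminaries

Let $x_1,\ldots,x_{n+1}$ be random returns with finite support and means $\mu_1,\ldots,\mu_{n+1}$. The alternative being tested is $x_{n+1}$. List all their outcomes as $d_1<\cdots<d_h$, with $h\ge2$. As in BBRS, we assume¹

$$p=P(x_{n+1}=d_1)>0.$$

Adding a constant to all returns changes nothing below, so we take $d_1=0$. Write $y_+=\max(y,0)$, and define the second-order lower partial moments

$$L_i(t)=E\,(t-x_i)_+^2,\qquad L=L_{n+1}.$$

*Convex third-order stochastic dominance* (CTSD) holds if there are weights $w_i\ge0$, with $\sum_{i=1}^n w_i=1$, such that

$$\sum_{i=1}^n w_iL_i(t)\le L(t)\qquad\text{for } d_1\le t\le d_h, \tag{1}$$

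$$\sum_{i=1}^n w_i\mu_i\ge\mu_{n+1}. \tag{2}$$

These are conditions (13) to (16) of BBRS. Sums over $i$ run from $1$ to $n$ throughout.

> ¹ A competitor with an outcome below all outcomes of $x_{n+1}$ has a positive lower partial moment at a point where that of $x_{n+1}$ is zero. It has weight zero in every dominating mixture and is removed beforehand.

### B. The Linear Program

Fix $\varepsilon>0$ and a grid $d_2=t_1<\cdots<t_q=d_h$ such that

$$L(t_j)\le(1+\varepsilon)L(t_{j-1}),\qquad j=2,\ldots,q. \tag{3}$$

Let $Z^*$, possibly infinite, be the supremum of $\sum_i\lambda_i$ over all $\lambda_i\ge0$ satisfying

$$\sum_i\lambda_iL_i(t_j)\le L(t_j),\qquad j=1,\ldots,q, \tag{4}$$

$$\sum_i\lambda_i(\mu_{n+1}-\mu_i)\le0, \tag{5}$$

$$\sum_i\lambda_iP(x_i=d_1)\le p. \tag{6}$$

This is program (PI.2) of BBRS. It is feasible at $\lambda=0$, so it either attains its value or is unbounded. Constraint (6) will not be used.

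### C. Convex Third-Order Stochastic Dominance

**THEOREM 1** (BBRS). *In the setting of Sections I.A and I.B, if $Z^*\ge1+\varepsilon$, then CTSD holds.*

*Proof:* Take a feasible $\lambda$ with $Z=\sum_i\lambda_i\ge1+\varepsilon$, and put $w_i=\lambda_i/Z$. Then (5) gives (2). Define

$$K_i(t)=\frac{L_i(t)}{t^2}=E\Big(1-\frac{x_i}{t}\Big)_+^2\quad(t>0),\qquad K_i(0)=P(x_i=0),$$

and write $K=K_{n+1}$ and $t_0=0$. Each $K_i$ is nondecreasing, since $x_i\ge0$. No outcome lies in $(0,t_1)$, so $K(t_1)=p=K(t_0)$. Together with (3) and $t_j>t_{j-1}$, this gives

$$K(t_j)\le(1+\varepsilon)K(t_{j-1}),\qquad j=1,\ldots,q. \tag{7}$$

Every $t\in(0,d_h]$ lies in some interval $(t_{j-1},t_j]$. By monotonicity, (4), and (7),

$$\sum_i\lambda_iK_i(t)\le\sum_i\lambda_iK_i(t_j)\le K(t_j)\le(1+\varepsilon)K(t_{j-1})\le ZK(t).$$

Multiplying by $t^2/Z$ gives (1). At $t=0$, both sides of (1) vanish. ∎

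To interpret the rescaling, let $B$ be independent of $x_i$, with $P(B\ge s)=(1-s)^2$ for $0\le s\le1$. Then $K_i$ is the distribution function of $x_i/B$. The proof is thus a first-order comparison of distribution functions.

### D. Investor Preferences

The proof of Theorem 1 is complete. BBRS also state CTSD in a strict form on any interval containing the outcomes, and in terms of utility functions (their Theorem 6). We check that the same weights give both forms.²

**COROLLARY.** *Under the hypotheses of Theorem 1, the weights in its proof satisfy the inequality in (1) for every real $t$, strictly at $t=d_h$. Moreover, if $u'>0$, $u''<0$, and $u'''>0$ on $[d_1,d_h]$, then $Eu(x_i)>Eu(x_{n+1})$ for some $i\le n$.*

*Proof:* Put

$$c=d_h,\qquad \Delta=L-\sum_iw_iL_i,\qquad m=\sum_iw_i\mu_i-\mu_{n+1}\ge0.$$

We have $\Delta=0$ on $(-\infty,0]$ and $\Delta\ge0$ on $[0,c]$. Constraint (4) at $t_q=c$ gives $\Delta(c)\ge(1-1/Z)L(c)>0$. For $t>c$, expanding the squares gives $\Delta(t)=\Delta(c)+2m(t-c)>0$. This proves the first statement.

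For $0\le x\le c$, Taylor's formula with remainder in Stieltjes form is

$$u(x)=u(c)-u'(c)(c-x)+\tfrac12u''(c)(c-x)^2-\tfrac12\int_0^c(t-x)_+^2\,du''(t).$$

Taking expectations,

$$\sum_iw_iEu(x_i)-Eu(x_{n+1})=u'(c)\,m-\tfrac12u''(c)\Delta(c)+\tfrac12\int_0^c\Delta(t)\,du''(t).$$

The middle term is positive. The other two are nonnegative, since $u'(c)>0$ and $u''$ is increasing. A weighted average of the $Eu(x_i)$ therefore exceeds $Eu(x_{n+1})$, and so does at least one of them. ∎

> ² Both computations are standard. The Taylor expansion is the usual sufficiency argument for Whitmore's [10] criterion. The extension beyond $d_h$ appears, for example, in the proof of Proposition 1 of Wang and Wu [9]. The double integral of the distribution function of $x_i$, used in BBRS's Theorem 6, equals $L_i/2$ by Fubini's theorem.

## II. A Smaller Grid for Discrete Distributions

The proof of Theorem 1 needs only that the grid end at $d_h$ and satisfy (7). Since $K$ stays between $p$ and $1$, such a grid can be found with a size bound that does not involve the outcomes.

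**THEOREM 2.** *In the setting of Section I.A, for every $\varepsilon>0$ there is a grid $0<t_1<\cdots<t_q=d_h$ with*

$$q\le\max\left\{1,\left\lceil\frac{\ln(1/p)}{\ln(1+\varepsilon)}\right\rceil\right\}$$

*and the following property. Let $Z^*$ be the supremum of $\sum_i\lambda_i$ over $\lambda\ge0$ satisfying (4) and (5) on this grid. Then CTSD holds if $Z^*\ge1+\varepsilon$, and fails if $Z^*<1$.*

*Proof:* Let $q$ be the least positive integer with $p(1+\varepsilon)^q\ge K(d_h)$. The stated bound follows from $K(d_h)\le1$.

The function $K$ is continuous and nondecreasing on $[0,d_h]$, with $K(0)=p$. For $1\le j<q$, we can therefore choose $t_j$ with $K(t_j)=p(1+\varepsilon)^j<K(d_h)$. With $t_0=0$ and $t_q=d_h$, these points increase strictly and satisfy (7).

If $Z^*\ge1+\varepsilon$, the proof of Theorem 1 now applies. If CTSD holds, its weights satisfy (4) and (5), so $Z^*\ge1$. ∎

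For comparison, any grid as in Section I.B has $(1+\varepsilon)^{q-1}\ge L(d_h)/L(d_2)$. This is the same as

$$q\ge1+\frac{\ln(K(d_h)/p)+2\ln(d_h/d_2)}{\ln(1+\varepsilon)}.$$

The grid of Theorem 2 is never larger, and it avoids the term $2\ln(d_h/d_2)$. That term grows without bound as the two lowest outcomes approach each other. With 72 equally likely monthly observations and $\varepsilon=0.005$, Theorem 2 requires at most 858 points, whatever the returns and however many competitors there are.

## III. Sharpness of the Margin

The comparison of neighboring grid points may appear wasteful. In the worst case it loses nothing.

**THEOREM 3.** *Let $\varepsilon>0$ and $z<1+\varepsilon$. There are two distributions with finite support, and a grid as in Section I.B, for which $Z^*>z$ but CTSD fails.*

*Proof:* Here it is convenient not to translate $d_1$ to zero. Take $n=1$ and a large $N$, and put $r=1/N$ and $p=r/(N+1)^2$. Let $x_1$ equal $-1$ with probability $r$ and $1$ otherwise. Let $x_2$ equal $-N$ with probability $p$ and $0$ otherwise. Then $d_2=-1$ and $d_h=1$, and on $[-1,1]$,

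$$L_1(t)=r(t+1)^2,\qquad L(t)=p(t+N)^2+(1-p)t_+^2.$$

CTSD fails because $L_1(0)=r>pN^2=L(0)$.

As $N\to\infty$, both $L(-1)/r$ and $L(0)/r$ tend to $1$, while $L(1)/r\to\infty$. Hence, for large $N$, there is a $k\in(0,1)$ with $L(k)=(1+\varepsilon)L(-1)$. Take $t_1=-1$ and $t_2=k$, and complete the grid in any way satisfying (3).

Constraints (5) and (6), and constraint (4) at $t_1$, hold for every $\lambda_1\ge0$. Therefore

$$Z^*\ge\min_{k\le t\le1}L(t)/L_1(t).$$

Let $\delta=N^{-1/4}$. For $k\le t\le\delta$, the ratio is at least $L(k)/[r(1+\delta)^2]$, which tends to $1+\varepsilon$. For $\delta\le t\le1$, it is at least $(1-p)\delta^2/(4r)$, which tends to infinity. Thus $Z^*>z$ for large $N$. ∎

## IV. Conclusions

For distributions with finite support, the BBRS theorem becomes a comparison of distribution functions once the lower partial moments are rescaled. Their chain of inequalities remains the core of the proof, but it now covers every target between the lowest and highest outcomes, and their constraint at the lowest outcome is not needed. The same argument bounds the size of the grid in terms of $\varepsilon$ and a single probability. The threshold $1+\varepsilon$ cannot be lowered without further restrictions on the grid or the distributions.
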